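# Above or below Poisson: interacting escape paths and anti-coherence resonance at weak noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A weakly noisy excitable system emits events almost like a Poisson process. We ask on which side of the Poisson value 1 the coefficient of variation $C_v$ of the interevent intervals lies as the noise intensity $D$ tends to zero.

We first treat smooth dissipative systems of any dimension, with a globally attracting, linearly stable rest state and controllable additive noise that enters every nonlinear equation. Let $A_1$ and $A_2$ be the least actions needed for one and for two events. If $A_2<2A_1$, we prove $C_v^2-1=\exp[-(A_2-A_1+o(1))/D]$. If every path with two events costs more than $2A_1$, and the optimal escape is unique and nondegenerate, then $C_v<1$ at weak noise. The first alternative holds for every planar system of this class whose rest state is a focus.

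We then treat the phase oscillator with positive event-triggered feedback, in its excitable regime and for $1/4\le\omega_0<1$. Apart from one critical feedback strength, $C_v>1$ at weak noise exactly when the noise-free phase overshoots its rest value after an event. Arbitrarily weak feedback of timescale $\tau$ produces an overshoot if and only if $\tau\sqrt{1-\omega_0^2}\ge1$.

## I. Introduction

Neurons, lasers and chemical reactors can rest in a stable state and emit a pulse whenever a fluctuation drives them far enough from it. A standard description is

$$dZ=b(Z)\,dt+\sqrt{2D}\,\sigma\,dW,\qquad Z\in\mathbb R^d. \tag{1}$$

The regularity of the output is measured by $C_v$, the ratio of the standard deviation of the interevent intervals to their mean. As $D\to0$, escape times become exponentially distributed [1,2], which suggests $C_v\to1$. At intermediate noise $C_v$ often has a minimum, known as coherence resonance [3].

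In some systems $C_v$ first rises above 1 and passes through a maximum. This *anti-coherence resonance* has been found in models with damped subthreshold oscillations [4] or a refractory period [5], and in a laser [6]. Kromer, Lindner and Schimansky-Geier [7] observed it in simulations of a phase oscillator with positive event-triggered feedback. They attributed it to the lowered barrier after an event, and noted that their slow-feedback approximation does not capture it.

The closest rigorous work is that of Berglund and Landon [8], who built on Ref. [9]. For the FitzHugh–Nagumo model they proved that the number of small oscillations between spikes is asymptotically geometric, and they bounded its mean. Later studies of phase oscillators with slow feedback addressed bistability and switching [10,11]. To our knowledge, no general result determines the sign of $C_v-1$. The difficulty is that this quantity is exponentially small, so a limit law cannot detect it.

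Here we relate the sign to the interaction of two successive escapes. For smooth systems satisfying conditions (E1) and (E2) below, we prove the following.

* If two events together cost less action than two separate events, then $C_v>1$ at weak noise, and the excess obeys an Arrhenius law.
* If they always cost more, and the optimal escape is unique and nondegenerate, then $C_v<1$ at weak noise.
* A planar focus always gives the first case. The same holds in higher dimensions if the slowest modes form a simple complex pair and a nondegeneracy condition is met.

For the excitable oscillator of Ref. [7] with $1/4\le\omega_0<1$, we characterize the positive feedback strength at which the sign changes.

Two ideas come from elsewhere. Interactions between optimal paths are familiar from instanton calculus; see Ref. [12] for a stochastic example. That oscillating tails bind pulses into pairs is known for deterministic nerve equations [13].

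Section II introduces the models. Section III treats optimal paths and the mean interval of smooth systems, and Section IV their variability. Section V concerns event-triggered feedback, and Section VI discusses the results. Technical estimates are proved in the appendices.

## II. The Models

Throughout, $c$ and $C$ denote positive constants that do not depend on $D\le1$.

### A. Smooth excitable systems

In Eq. (1), $\sigma$ is a constant matrix. We assume:

**(E1)** The drift $b$ is smooth, grows at most polynomially, and satisfies $Qz\cdot b(z)\le C-c|z|^2$ for some positive definite $Q$. Every solution of $\dot z=b(z)$ tends to $0$, and all eigenvalues of $B=b'(0)$ have negative real part.

**(E2)** For all $z$, $b(z)-Bz\in\operatorname{ran}\sigma$. The columns of $\sigma,B\sigma,\dots,B^{d-1}\sigma$ span $\mathbb R^d$.

Condition (E2) is automatic if $\sigma$ is invertible. An example with degenerate noise is the FitzHugh–Nagumo model

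$$\dot v=v-v^3/3-w+I+\sqrt{2D}\,\dot W,\qquad \dot w=\epsilon(v+\alpha-\beta w),\qquad \epsilon,\beta>0.$$

After a shift of the origin, it satisfies both conditions whenever its equilibrium is linearly stable and globally attracting.

Fix a vector $\ell\ne0$ and levels $0<\theta_0<\theta$. An *event* occurs when $\ell\cdot Z$ reaches $\theta$, provided $\ell\cdot Z\le\theta_0$ at some time since the previous event. Whenever we use the Markov property, the state of this detector is included in $Z$.

The symbols $P$ and $E$ refer to the stationary process, whose law is $\mu$. The number of events in $(s,t]$ is $N(s,t]$, their rate is $r$, and $C_v$ refers to the stationary sequence of intervals.

A *path* is a solution of $\dot z=b(z)+\sigma u(t)$, and its *action* is $\frac14\int|u|^2dt$. Unless a starting point is named, it tends to $0$ as $t\to-\infty$. We define $A_n$ as the infimum of the action over paths with $n$ events.

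### B. Phase oscillator with event-triggered feedback

The model of Ref. [7] is

$$d\phi=[f(\phi)+w]\,dt+\sqrt{2D}\,dW,\qquad \tau\dot w=-w,\qquad f(\phi)=\omega_0-\sin\phi, \tag{2}$$

on $\phi\in(-\infty,2\pi]$. At $\phi=2\pi$ an event occurs, $\phi$ is reset to $0$, and $w$ increases by $J=2\pi a/\tau$. We take $1/4\le\omega_0<1$ and $0<a<1$.

The node and the saddle are $\phi_s=\arcsin\omega_0$ and $\phi_u=\pi-\phi_s$. The relaxation rate is $\kappa=\sqrt{1-\omega_0^2}$. Define $U$ by $U'=-f$ and $U(\phi_s)=0$. The barrier is

$$\Delta U=U(\phi_u)=2\kappa-2\omega_0\arccos\omega_0 .$$

The restriction $\omega_0\ge1/4$ is used only through $\Delta U<2\pi\omega_0$, which makes backward phase slips negligible.

Let $\bar T(w)\in(0,\infty]$ be the noise-free time from $(0,w)$ to the next event, and put $\Phi(w)=J+we^{-\bar T(w)/\tau}$. Let $\bar\phi(t)$ be the noise-free phase started from $(0,J)$, the state after an isolated event. By the *excitable regime* we mean:

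**(X)** $\bar\phi(t)\to\phi_s$ with no further event, and $\Phi(w)<w$ for all $w>J$.

The second condition says that there is no limit cycle. This model has a saddle and jumps, so it lies outside the class of Section II A and needs its own proof.

## III. Mean interevent interval in smooth systems

### A. Deterministic case

We use three elementary properties of paths.

**(P1)** By (E1), $\frac d{dt}(Qz\cdot z)\le C-c|z|^2+C|u|^2$. Paths with bounded action and bounded starting points are therefore bounded and equicontinuous. The action is lower semicontinuous under locally uniform convergence.

**(P2)** A path that starts close enough to $0$ and has small enough action stays in any prescribed ball around $0$. Attraction to $0$ is uniform on compact sets. Hence paths with bounded action and bounded starting points visit any such ball at a bounded integer time. It also follows that a bounded path of finite action on $(-\infty,0]$ tends to $0$ at $-\infty$.

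**(P3)** By (E2), adding to a path a function $\zeta$ with $\dot\zeta-B\zeta\in\operatorname{ran}\sigma$ gives another path. By controllability, a path of bounded action can thus be displaced by a small vector $\xi$ at a given time. The change is confined to a fixed short interval and is $O(|\xi|)$ in both position and action.

Consequently $A_1>0$ and $A_2\le2A_1$. There is also an *optimal escape*, that is, a path $y$ on $(-\infty,0]$ with $\ell\cdot y(0)=\theta$ and action $A_1$.

Its *relaxation* $x(t)$, $t\ge0$, is the noise-free solution with $x(0)=y(0)$. Its *sensitivity* $q(t)$, $t\le0$, is defined by

$$\dot q=-b'(y)^{\mathsf T}q,\qquad q(0)=\ell .$$

To first order, a displacement $\xi$ at time $t$ changes $\ell\cdot y(0)$ by $q(t)\cdot\xi$.

We call $y$ *nondegenerate* if the following two conditions hold.

1. The eigenvalues of $B$ with largest real part $-\lambda$ are one simple real eigenvalue or one simple complex pair. Let $\Pi$ be their spectral projection.
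2. The direction $x(t)/|x(t)|$ approaches $\operatorname{ran}\Pi$ as $t\to\infty$, and $q(t)/|q(t)|$ approaches $\operatorname{ran}\Pi^{\mathsf T}$ as $t\to-\infty$.

Thus both tails are dominated by the slowest modes. For a planar focus $\Pi$ is the identity, so nondegeneracy is automatic. In the real case, $q(-s)\cdot x(t)$ has a fixed sign for large $s$ and $t$, which we call the *tail sign*.

**Theorem 1.** *Assume (E1) and (E2), and let $y$ be a nondegenerate optimal escape. If the slowest eigenvalues are complex, or if the slowest eigenvalue is real and the tail sign is positive, then $A_2<2A_1$.*

*Proof.* Let $u$ be the control of $y$. Apply it on $[-s,0]$ to the starting point $z(-s)=x(t_1)$, and put $\Delta=z-y$.

Since $b'(y(t))\to B$ as $t\to-\infty$, the linearized flow along $y$ from time $t'$ to time $t$ has norm at most $Ce^{-3\lambda(t-t')/4}$. For small $\Delta(-s)$, variation of constants gives

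$$|\Delta(t)|\le C|\Delta(-s)|\,e^{-3\lambda(t+s)/4}.$$

By nondegeneracy, the logarithmic growth rate of $q$ tends to $\lambda$ as $t\to-\infty$, in a suitable norm. Hence $|q(t)|\le C|q(-s)|e^{5\lambda(t+s)/4}$ on $[-s,0]$. Integrating $\frac d{dt}(q\cdot\Delta)=O(|q||\Delta|^2)$ now yields

$$\ell\cdot z(0)-\theta=q(-s)\cdot\Delta(-s)+O\big(|q(-s)|\,|\Delta(-s)|^2\big), \tag{3}$$

uniformly in $s$. Here $\Delta(-s)=x(t_1)-y(-s)$.

There is a $c>0$ such that, for every large $t_1$, some arbitrarily large $s$ satisfy

$$q(-s)\cdot x(t_1)\ge c\,|q(-s)|\,|x(t_1)|.$$

In the real case this follows from the hypothesis. In the complex case, the direction of $q(-s)$ winds indefinitely around the plane $\operatorname{ran}\Pi^{\mathsf T}$, and this plane is in duality with $\operatorname{ran}\Pi$.

Take first $t_1$ and then $s$ large. The right side of Eq. (3) is then positive. A slightly scaled-down control still reaches $\theta$ from $x(t_1)$, and its action is less than $A_1$. Following $y$, then $x$ up to time $t_1$, and then this path gives two events for less than $2A_1$. ∎

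### B. Finite noise strengths

Put $t_*=D^{-3}$. This time is long compared with the mixing time and short compared with the mean interval. The next two lemmas hold for small $D$ and are proved in Appendix A.

**Lemma 1.** *The stationary law exists and is unique. All stationary moments of $N(0,1]$ and of $\sup_{[0,1]}|Z|$ are bounded uniformly in $D$. There are an integer $k$ and a function $\psi$ with $\mu(\psi)=0$ such that*

$$|E_zN(0,t]-rt-\psi(z)|\le CD^{-1}(1+|z|^k)e^{-cDt}.$$

**Lemma 2.** *Fix $K,\eta,\varepsilon>0$. With probability at least $1-e^{-(K-\varepsilon)/D}$, the stationary process stays within $\eta$ of some path of action at most $K$ throughout $[0,2t_*]$.*

Lemma 2 and (P2) show that every ball around $0$ has $\mu$-measure at least $1-e^{-c/D}$. Lemma 2 and (P3) give, for $n=1,2$,

$$P(N(0,2t_*]\ge n)\le e^{-(A_n-o(1))/D}. \tag{4}$$

Conversely, the system can relax towards $0$ at no cost and then follow a nearly optimal path. By (P3), this path may be taken to cross the levels strictly. The large-deviation lower bound therefore gives, for every compact set and every $\varepsilon>0$, a time $T$ such that on this set

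$$P_z(N(0,T]\ge n)\ge e^{-(A_n+\varepsilon)/D}. \tag{5}$$

With Hölder's inequality, Eqs. (4) and (5) yield

$$r=e^{-(A_1+o(1))/D}. \tag{6}$$

Let $R$ be the time of the first event after time $0$. We need a bound on its tail. Put $H=Qz\cdot z$ and $p=e^{-(A_1+\varepsilon)/D}$. Choose $C_0$ and $T$ so that $E_zH(Z_T)\le H(z)/2+C_0$, and so that Eq. (5) holds for $n=1$ on $\{H\le4C_0\}$.

Set $F=1+pH/(2C_0)$. Checking the cases $H\le4C_0$ and $H>4C_0$ separately gives $E_z[F(Z_T);R>T]\le(1-p/6)F(z)$. Thus

$$P(R>t)\le C\exp\big(-ct\,e^{-(A_1+\varepsilon)/D}\big). \tag{7}$$

## IV. Output variability in smooth systems

**Theorem 2.** *Assume (E1) and (E2), and let $D\to0$.*

*(a) If $A_2<2A_1$, then $C_v>1$ for all small $D$, and*

$$C_v^2-1=e^{-(A_2-A_1+o(1))/D}.$$

*(b) Suppose that every path with two events has action greater than $2A_1$, and that the optimal escape is unique and nondegenerate. Then $C_v<1$ for all small $D$, and*

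$$1-C_v^2=e^{-(A_1+o(1))/D}.$$

### A. An exact formula

The formula for the forward recurrence time of a stationary point process [14] reads $rER=(1+C_v^2)/2$. By Lemma 1, $N(0,t]-rt+\psi(Z_t)$ is a martingale with mean zero. Stopping it at $R$ gives $1-rER+E\psi(Z_R)=0$, that is,

$$C_v^2-1=2E\psi(Z_R). \tag{8}$$

The following inequality justifies the stopping and will be used again. Attach a quantity $Y\ge0$ to each event, in a way that commutes with time shifts. Let $Y^*$ be its maximum over the events in $(0,1]$, or zero if there are none. Split according to $R\in(n,n+1]$, and apply Hölder's inequality and Eq. (7). For every $j>1$,

$$EY(R)\le\sum_{n\ge0}P(R>n)^{1/j}\,\|Y^*\|_{j/(j-1)}\le C_j\,e^{(A_1+\varepsilon)/D}\,\|Y^*\|_{j/(j-1)}. \tag{9}$$

In particular $E|Z_R|^k\le e^{C/D}$. Also $E[|\psi(Z_t)|;R>t]\to0$ by the Cauchy–Schwarz inequality. So we may stop at $\min(R,t)$ and let $t\to\infty$.

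Let $M=N(R,R+t_*]$ count the events that closely follow the first one. Lemma 1 turns Eq. (8) into

$$C_v^2-1=2(EM-rt_*)+O(e^{-c/D^2}). \tag{10}$$

Every moment of $N(0,t_*+1]$ is polynomially bounded in $1/D$. Taking $j$ large in Eq. (9) therefore gives the following rule. If the probability that some event in $(0,1]$ has a property $\mathcal B$ is at most $e^{-K/D}$, then

$$E[M;\ R\text{ has }\mathcal B]\le e^{-(K-A_1-o(1))/D}. \tag{11}$$

### B. Attracting escapes: proof of (a)

Let $\mathcal B$ be the property of being followed by another event within time $t_*$. Equations (4) and (11) give $EM\le e^{-(A_2-A_1-o(1))/D}$.

For the lower bound, take a ball $G$ with $\mu(G)\ge3/4$, and take $T$ from Eq. (5) with $n=2$. Since $P(R\le t)\le rt$,

$$P(R>jT,\ Z_{jT}\in G)\ge\tfrac12\qquad\text{whenever } jT\le\frac1{4r}.$$

If, in addition, two events occur in $(jT,(j+1)T]$, then $R$ lies in this interval and $M\ge1$. These possibilities are disjoint for different $j$, so

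$$EM\ge\frac{e^{-(A_2+\varepsilon)/D}}{8rT}.$$

By Eq. (6), $EM=e^{-(A_2-A_1+o(1))/D}$. Because $A_2<2A_1$, this is exponentially larger than $rt_*$, and Eq. (10) completes the proof. ∎

### C. Repelling escapes: proof of (b)

Now the two terms in Eq. (10) can have the same exponential order, so large deviations cannot decide the sign. We compare the terms by driving two solutions with the same noise.

*Step 1: an invariant cone.* By Theorem 1, the slowest eigenvalue is real and the tail sign is negative. Write $\xi=(\xi_1,\xi_\perp)$ in slow and fast coordinates. Orient $\xi_1$ so that $q(-s)\cdot\xi/|q(-s)|$ tends to a positive multiple of $\xi_1$. Choose a norm in which the fast modes contract at a rate greater than $\lambda$, and put

$$\mathcal C=\{\xi:\xi_1>|\xi_\perp|\}.$$

Then $-x(t)\in\mathcal C$ for large $t$.

The difference $\Delta=Z'-Z$ of two solutions with the same noise obeys a linear equation. Its matrix is the average of $b'$ over the segment from $Z$ to $Z'$. We can therefore make the following choices, in this order.

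1. Choose $\rho$ so that, while both solutions lie in $|z|<2\rho$, the cone $\mathcal C$ is invariant and $|\Delta|$ grows by at most a fixed factor.
2. Choose $s_0$ so that $|y|<\rho/2$ on $(-\infty,-s_0]$ and $q(-s_0)\cdot\xi\ge c|\xi|$ on $\mathcal C$.
3. Choose $\eta$ so that, if both solutions stay within $2\eta$ of $y$ on $[-s_0,0]$, then $\Delta(-s_0)\in\mathcal C$ implies $\ell\cdot\Delta(0)>0$.
4. Choose $t_1\ge1$ with $|x|<\rho/2$ on $[t_1,\infty)$. Choose balls $G$ around $x(t_1)$ and $G'$ around $0$, both in $\{\ell\cdot z<\theta_0\}$, with $G'-G\subset\mathcal C$. Take $t_1$ so large and the balls so small that a difference starting in $G'-G$ stays below $\min(\rho,\eta)$ through the stages described in 1 and 3.

*Step 2: the shape of a close pair.* Call an event at time $T_1$ *regular* if $(T_1,T_1+t_*]$ contains no event, or contains exactly one, at a time $T_2>T_1+t_1+s_0$, with

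$$\begin{gathered}Z_{T_1+t_1}\in G,\qquad |Z|<\rho\ \text{ on }[T_1+t_1,T_2-s_0],\\ |Z_{T_2+t}-y(t)|<\eta\ \text{ for }-s_0\le t\le0.\end{gathered} \tag{12}$$

We claim that for some $c>0$, a trajectory that stays within $c$ of a path of action at most $2A_1+c$ on $[0,2t_*]$ has only regular events in $(0,1]$.

Suppose not, and take counterexamples with $c\to0$. Let $T_1<T_2$ be the irregular event and its successor. By (P1) and (P2), along a subsequence the approximating paths, shifted by $T_1$ or by $T_2$, converge locally uniformly to paths.

If $T_2-T_1$ stayed bounded, the limit would have two events and action at most $2A_1$. This is excluded, so $T_2-T_1\to\infty$. A third event would likewise be far from the second. It would raise the limiting action to at least $3A_1$, so there is none.

Each of the two limits spends at least $A_1$ before its event. Each therefore spends exactly $A_1$, and by uniqueness equals $y$ followed by $x$. No action remains for the stretch between them, which stays near $0$ by (P2). Hence Eq. (12) eventually holds, a contradiction.

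By Lemma 2 and Eqs. (6) and (11), it follows that

$$E[M;\ R\text{ irregular}]=o(r).$$

*Step 3: comparison with a system at rest.* Start $Z$ anywhere in $G$ and $Z'$ anywhere in $G'$, with the same noise. Suppose $Z$ reaches the threshold in the manner described by Eq. (12). By Step 1, $\ell\cdot Z'>\theta$ at that moment, so $Z'$ has already produced an event.

The strong Markov property at time $R+t_1$ now gives

$$P(M=1,\ R\text{ regular})\le\inf_{z'\in G'}P_{z'}(R\le t_*-t_1)\le\frac{r(t_*-t_1)}{\mu(G')}.$$

Since $\mu(G')\ge1-e^{-c/D}$, we obtain $-rt_*\le EM-rt_*\le-rt_1+o(r)$. Equations (6) and (10) complete the proof. ∎

### D. Consequences

**Corollary.** *If a planar system satisfies (E1) and (E2) and its rest state is a focus, then $C_v>1$ for all sufficiently small $D$. This holds for every choice of $\ell\neq0$ and $0<\theta_0<\theta$.*

If $A_1<A_2<2A_1$, then $C_v$ tends to 1 from above. Suppose such a system also has $C_v\le1$ at some noise level, as in the usual form of coherence resonance. Then it must have an anti-coherence peak at weaker noise.

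Both cases of Theorem 2 occur already in the linear system

$$\dot v=-\alpha v-w+\sqrt{2D}\,\dot W,\qquad \dot w=kv-\beta w,\qquad 0<\beta<\alpha,$$

with events read from $v$. For $k>(\alpha-\beta)^2/4$ the Corollary applies.

For $0<k<(\alpha-\beta)^2/4$, the decay rates satisfy $\beta<\lambda_1<\lambda_2$. The autocorrelation of $v$ is then $\varrho(t)=(1+h)e^{-\lambda_2t}-he^{-\lambda_1t}$ with $h>0$. The optimal escape is unique and nondegenerate.

The action needed to prescribe values of $v$ is the corresponding Gaussian quadratic form. Prescribing $\theta$ twice at lag $t$ costs $2A_1/(1+\varrho(t))$, which exceeds $2A_1$ for large $t$. Prescribing $\theta,0,\theta$ at lags $s,s'$ always costs more than $2A_1$, because $\varrho(s+s')<\varrho(s)\varrho(s')$. Very short lags are arbitrarily expensive. By compactness, case (b) holds when $\theta_0$ is small enough.

## V. Effect of feedback on output variability

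### A. Deterministic case

We return to Eq. (2). We say that the phase *overshoots* if $\bar\phi(t)>\phi_s$ for some $t$. By comparison, there is a number $a_c(\omega_0,\tau)$ such that it overshoots for $a>a_c$ and does not for $a<a_c$.

**Proposition.** *If $\kappa\tau\ge1$, then $a_c=0$. Otherwise*

$$e^{-\omega_0\phi_s/(2\kappa)}\le\frac{2\pi a_c}{\phi_s(1-\kappa\tau)}\le1 .$$

*Proof.* Put $d=\phi_s-\bar\phi$, so that $\dot d=-f(\phi_s-d)-Je^{-t/\tau}$. For $0\le d\le\phi_s$,

$$\kappa d\le f(\phi_s-d)\le\kappa d+\omega_0d^2/2 .$$

As long as $d\ge0$, the first inequality gives

$$e^{\kappa t}d(t)\le\phi_s-J\int_0^te^{(\kappa-1/\tau)s}ds. \tag{13}$$

This forces an overshoot if $\kappa\tau\ge1$, or if $2\pi a>\phi_s(1-\kappa\tau)$.

For the other bound, use the integrating factor $\exp\int_0^t(\kappa+\omega_0d/2)\,ds$. By Eq. (13), it is at most $e^{\kappa t+\omega_0\phi_s/(2\kappa)}$. Thus $d$ stays positive if $2\pi a\,e^{\omega_0\phi_s/(2\kappa)}\le\phi_s(1-\kappa\tau)$. ∎

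Let $S(w)$ be the infimum of $\frac14\int u^2dt$ over solutions of $\dot\phi=f(\phi)+we^{-t/\tau}+u$ that lead from $0$ to $2\pi$. Write $S=S(J)$. A change of $w$ can be absorbed into $u$, so $\sqrt{S(w)}$ is Lipschitz continuous.

Define the periodic function

$$\gamma(x)=U(x)-\min_{y\le x}U(y)\in[0,\Delta U].$$

Positive feedback only helps the phase to advance. From $x\in[\phi_s,2\pi]$, the remaining cost of an event is therefore at most $\Delta U-\gamma(x)$. Hence $S(w)\le\Delta U$, and an overshoot gives $S<\Delta U$.

Under (X) we also have $S>0$. Indeed, a path of very small action is close to $\phi_s$ at a time when the remaining feedback has small $L^2$ norm. It cannot then cross the barrier.

### B. Weak noise

Let $r_0$ be the event rate without feedback. The statements below hold for every stationary law of the interval sequence. One exists by Lemma 4.

**Theorem 3.** *Let $1/4\le\omega_0<1$ and $0<a<1$.*

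*(a) If (X) holds and $a>a_c$, then $0<S<\Delta U$, and as $D\to0$,*

$$C_v^2-1=e^{-(S+o(1))/D},\qquad \frac r{r_0}-1=e^{-(S+o(1))/D}.$$

*(b) If (X) holds and $a<a_c$, then $C_v^2\le1-c\,r_0\ln(1/D)$ for small $D$.*

*(c) Fix $\omega_0$ and $\tau$ with $\kappa\tau\ge1$. For all sufficiently small $a>0$, (X) holds and there is a $D_1$ with $C_v(D_1)<1$. Hence $C_v$ has a peak above 1 between $D=0$ and $D_1$.*

Let $m_1(x)$ and $m_2(x)$ be the first two moments of the passage time from $x$ to $2\pi$ without feedback. Put $m=m_1(\phi_s)$ and

$$g(x)=-m_1'(x)=\frac1D\int_{-\infty}^xe^{[U(x)-U(y)]/D}dy .$$

The function $g$ is periodic and solves $Dg'+fg=1$. Laplace's method gives $D\ln g\to\gamma$ uniformly, and $m\sim(2\pi/\kappa)e^{\Delta U/D}$.

With feedback, let $T$ be the interval that starts from $(0,w)$. For a given noise realization it decreases with $w$, so $E_wT^2\le m_2(0)$. Itô's formula gives

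$$\Gamma(w):=m_1(0)-E_wT=E_w\int_0^Twe^{-t/\tau}g(\phi_t)\,dt. \tag{14}$$

The values of $w$ just after events form the Markov chain $w'=J+we^{-T/\tau}$ on $[J,\infty)$. We write $\nu$ for a stationary law of this chain and $\langle\cdot\rangle$ for the corresponding average. In particular, $1/r=\langle T\rangle$.

The next three lemmas are proved in Appendices B and C.

**Lemma 3.** *Let $L=\kappa^{-1}\ln(1/D)$. For small $D$:*

*(i) $0\le m_1(0)-m\le L/2+C$;*

*(ii) $m_2(x)\ge2m\,m_1(x)-CmD^{-2}$ for all $x\le2\pi$;*

*(iii) $m_2(0)\le2m^2-mL/2$;*

*(iv) $(\phi_s-x)g(x)\le C$ on $[-\phi_s,\phi_s]$.*

**Lemma 4.** *For $D\le1$ a stationary law exists, and every such law has $\langle w\rangle\le C$. Assume (X), fix $\varepsilon>0$, and put $t_\varepsilon=\tau\ln(1+J/\varepsilon)$. For small $D$,*

$$\nu(w>J+\varepsilon)\le C\,P_{J+\varepsilon}(T\le t_\varepsilon).$$

**Lemma 5.** *For fixed $w>0$, $\ D\ln\Gamma(w)\to\Delta U-S(w)$ as $D\to0$.*

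### C. Overshoot: proof of (a)

Since $\Gamma$ is increasing,

$$\Gamma(J)\le\langle\Gamma\rangle\le\Gamma(J+\varepsilon)+m_1(0)\,\nu(w>J+\varepsilon).$$

The probability in Lemma 4 is at most $e^{-(S(J+\varepsilon)-o(1))/D}$ by the large-deviation upper bound. Using Lemma 5 and letting $\varepsilon\to0$, we obtain

$$\frac1{r_0}-\frac1r=\langle\Gamma\rangle=e^{(\Delta U-S+o(1))/D}.$$

Because $0<S<\Delta U$, both $r/r_0-1$ and $mr-1$ equal $e^{-(S+o(1))/D}$.

To bound the second moment from below, put $t_0=D^{-2}$. Apply Itô's formula on $[t_0,T]$ to

$$(t-t_0)^2+2(t-t_0)m_1(\phi_t)+m_2(\phi_t).$$

Only the feedback contributes to its drift. This contribution is bounded by $we^{-t/\tau}e^{C/D}(1+t+|\phi_t|)$. Before the event, $\phi_t$ lies between the feedback-free phase and $2\pi$. Since $\langle w\rangle\le C$, the expected integral of the drift tends to zero. Lemma 3(ii) gives

$$\langle T^2\rangle\ge\langle m_2(\phi_{t_0});T>t_0\rangle-o(1)\ge2m\langle T\rangle-CmD^{-2}.$$

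In the last step we used that $m_1(\phi_{t_0})$ bounds the mean remaining time from above. Together with Lemma 3(iii), this yields

$$2mr-Cmr^2D^{-2}\le C_v^2+1\le2(mr)^2 .$$

The error term has exponent $\Delta U>S$, and (a) follows. ∎

### D. No overshoot: proof of (b)

Choose $\varepsilon$ so that the noise-free phase started from $(0,J+\varepsilon)$ still does not overshoot. Let $d(t)$ be its distance from $\phi_s$. By Eq. (13), $0\le d\le\phi_se^{-\kappa t}$.

Start the noisy phase from the same state and put $Y=\phi+d$. Then $Y_0=\phi_s$, and

$$dY=[f(Y)+h(Y,t)]\,dt+\sqrt{2D}\,dW,$$

$$h=2\sin\tfrac d2\,\Big[\cos\big(Y-\tfrac d2\big)-\cos\big(\phi_s-\tfrac d2\big)\Big].$$

The extra drift $h$ can be positive only for $Y\in(-\phi_s,\phi_s)$ modulo $2\pi$. There it is at most $d(t)(\phi_s-Y)$. Lemma 3(iv) thus gives $hg(Y)\le Cd(t)$ everywhere.

Let $\tilde T\le T$ be the time at which $Y$ reaches $2\pi$. Itô's formula for $m_1(Y)$ gives

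$$E\tilde T=m-E\int_0^{\tilde T}hg(Y)\,dt\ge m-C .$$

By monotonicity, $E_wT\ge m-C$ for all $w\in[J,J+\varepsilon]$.

It remains to show that larger values of $w$ are rare. On $[\phi_s,\phi_u]$ we have $h\le0$. So any control that moves $Y$ across this interval within time $t_\varepsilon$ also moves the feedback-free system across it. For that system, the action of a crossing is

$$\tfrac14\int(\dot\phi-f)^2dt=\Delta U+\tfrac14\int(\dot\phi+f)^2dt .$$

No solution of $\dot\phi=-f$ leaves $\phi_s$. By compactness, crossings of duration at most $t_\varepsilon$ cost at least $\Delta U+c$.

Lemma 4 now gives $\nu(w>J+\varepsilon)=o(1/m)$, and hence $\langle T\rangle\ge m-C$. Finally, by Lemma 3(iii),

$$C_v^2+1\le\frac{2m^2-mL/2}{(m-C)^2}\le2-\frac{L}{4m}$$

for small $D$. Since $r_0\sim1/m$, this proves (b). ∎

### E. The peak: proof of (c)

For $w\le1-\omega_0$, the noise-free phase never passes $\pi/2$. For larger $w$ we have $\bar T(w)\ge2\pi/(w+2)$, so $w(1-e^{-\bar T(w)/\tau})$ is bounded away from zero. Hence (X) holds for small $a$.

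Fix $D_1\le1$ at which Lemma 3(iii) holds. By stationarity, the feedback integrated over one interval has mean

$$\tau\langle w-(w'-J)\rangle=2\pi a .$$

Equation (14) gives $\langle T\rangle\ge m-2\pi a\max g$. Since $\langle T^2\rangle\le m_2(0)<2m^2$, we get $C_v(D_1)<1$ for small $a$. On the other hand $a_c=0$, so by (a), $C_v$ tends to 1 from above as $D\to0$. ∎

## VI. Summary and discussion

In the systems studied here, the interaction between successive escapes decides whether weak-noise firing is more or less variable than a Poisson process. Two known sources of anti-coherence resonance, subthreshold oscillations [4] and positive feedback [7], act in the same way. The return from one event passes through states from which the next event is cheaper than it is from rest.

For the oscillator of Ref. [7], Theorem 3 confirms the mechanism proposed there and identifies its limit. Positive feedback alone does not guarantee $C_v>1$ at weak noise: feedback that decays faster than the phase relaxes must exceed a critical strength. The values $\omega_0=0.9$ and $\tau=100$ used in Ref. [7] give $\kappa\tau\approx44$, well inside the range where $a_c=0$.

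All results concern $D\to0$ at fixed parameters. They do not locate the peak or exclude further extrema at moderate noise. For a strongly damped focus, $2A_1-A_2$ may be so small that the effect appears only at very low event rates. We have not treated negative event-triggered feedback, the critical strength $a=a_c$, or smooth systems in which $A_2=2A_1$ is attained. In the repelling case, degenerate or nonunique optimal escapes also remain open.

## Appendix A: Proofs of Lemmas 1 and 2

We use two published results.

*Large deviations* [1]. Fix $T,\delta,\varepsilon,K>0$. For small $D$, the following hold on $[0,T]$, uniformly for $I\le K$ and starting points $z$ in a compact set.

* The process stays within $\delta$ of a given path from $z$ with action $I$ with probability at least $e^{-(I+\varepsilon)/D}$.
* It is farther than $\delta$ from all paths from $z$ with action at most $I$ with probability at most $e^{-(I-\varepsilon)/D}$.

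For additive noise, degenerate or not, these follow from the Brownian case, because the solution depends Lipschitz continuously on the noise. By (P1), we may cut off $b$ outside a large ball for this purpose.

*Harris' theorem* [15]. Suppose a Markov kernel $\mathcal P$ satisfies $\mathcal PV\le V/2+C$. Suppose also that any two transition laws from a sufficiently large sublevel set of $V$ overlap by at least $c$. Then $\mathcal P$ has a unique stationary law and converges to it geometrically, in total variation weighted by $1+V$. The constants depend only on those in the hypotheses.

**Proof of Lemma 1.** Condition (E1) and Itô's formula bound all moments of $Z$. They also give the drift condition for $V=(Qz\cdot z)^j$ and time step $1/D$.

Between two events, $\ell\cdot Z$ descends from $\theta$ to $\theta_0$. Hence

$$(\theta-\theta_0)(N(0,1]-1)\le\sup_{t\le1}\Big|\int_0^t\chi_s\,d(\ell\cdot Z_s)\Big|,$$

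where $\chi$ is the indicator of these descents. Every moment of $N(0,1]$ is therefore bounded by a polynomial in the starting point.

It remains to check the overlap. Near $0$, a quadratic Lyapunov function $H_0$ of $B$ satisfies $\mathcal LH_0\le-cH_0+CD$ and $\mathcal LH_0^2\le CD^2$, where $\mathcal L$ is the generator. From a compact set, the process comes close to $0$ in bounded time with probability tending to one.

The second inequality keeps it in this neighborhood until time $1/D$ with probability at least $3/4$. The first then gives $|Z|\le C\sqrt D$ at time $1/D-1$ with probability at least $1/2$.

During the last unit of time, the drift of $Z/\sqrt D$ differs from the linear drift by $O(\sqrt D)$ on bounded sets. By (E2), the difference lies in $\operatorname{ran}\sigma$. Girsanov's theorem shows that the final law is within $o(1)$, in total variation, of a Gaussian with bounded mean and fixed nonsingular covariance. The detector is armed with probability tending to one. This gives an overlap independent of $D$.

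Harris' theorem now yields

$$|E_zN(t,t+1]-r|\le C(1+|z|^k)e^{-cDt}.$$

Summing over successive unit intervals defines $\psi$ and proves the stated bound. Stationarity gives $\mu(\psi)=0$. ∎

**Proof of Lemma 2.** Take $\delta\ll\eta$, and call an integer time with $|Z|\le\delta$ a *rest time*. The Lyapunov function $\exp(c\,Qz\cdot z/D)$ shows that $\mu$ gives mass at most $e^{-2K/D}$ to the outside of a large ball.

By (P2) and the large-deviation upper bound, there is then a $T$ with the following property. Except with probability $e^{-K/D}$, the interval $[0,2t_*]$ is covered by pieces between consecutive rest times, each of length at most $T$.

Define the *cost* of a piece as the least action of a path that has the same starting point and stays within $\delta$ of it. Call the piece *large* if it leaves the ball of radius $\eta$. By (P2), a large piece costs at least some $c(\eta)>0$, for all small $\delta$. Fix an integer $n>K/c(\eta)$.

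If the large pieces together cost more than $K-\varepsilon/2$, then so do some $n$ or fewer of them. Prescribe the positions of these pieces, and round their costs down to a fine finite grid. The Markov property and the upper bound give probability at most $e^{-(K-3\varepsilon/4)/D}$. There are only polynomially many choices of positions.

Outside an event of probability $e^{-(K-\varepsilon)/D}$, there are thus at most $n$ large pieces, of total cost at most $K-\varepsilon/2$. Use (P3) to make their approximating paths begin and end at $0$, and approximate all other pieces by $0$. The added action is $O(n\delta)$, which is below $\varepsilon/2$ for small $\delta$. ∎

## Appendix B: Proof of Lemma 3

On $[-\phi_s,\phi_s]$ we have $f(x)\ge\kappa(\phi_s-x)$ and $U<\pi\omega_0$. All earlier wells lie at height at least $2\pi\omega_0$, and $U$ is convex on $[-\pi/2,\pi/2]$. Hence, on $[-\phi_s,\phi_s]$,

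$$g(x)\le\min\Big\{\frac1{\kappa(\phi_s-x)},\frac C{\sqrt D}\Big\}+e^{-c/D}. \tag{15}$$

This proves (iv), and integration proves (i).

The Green function is

$$G(x,y)=\frac1D\int_{\max(x,y)}^{2\pi}e^{[U(z)-U(y)]/D}dz,$$

and it gives

$$m_2(x)-2m\,m_1(x)=2\int G(x,y)\,[m_1(y)-m]\,dy. \tag{16}$$

The integrand is negative only for $y>\phi_s$. On $[\phi_s,\phi_u]$ we have $G\le CD^{-1}e^{[\Delta U-U(y)]/D}$ and $m-m_1(y)\le CD^{-1}e^{U(y)/D}$. On $[\phi_u,2\pi]$ we have $G\le C/D$ and $m-m_1\le m$. This proves (ii).

For (iii), we first evaluate Eq. (16) at $x=\phi_s$.

*The positive part.* For $y<\phi_s$, $G(\phi_s,y)\le CmD^{-1/2}e^{-U(y)/D}$. By Eq. (15), the interval $[-\phi_s,\phi_s]$ contributes $O(m)$. Farther to the left, use

$$m_1(y)-m\le CD^{-1}(1+|y|)\,e^{\gamma^*(y)/D},\qquad\gamma^*(y)=\max_{[y,\phi_s]}\gamma. \tag{17}$$

On $[\phi_u-2\pi,\phi_s]$, $\gamma^*=\max(U-2\pi\omega_0,0)$. To the left of this interval, $\gamma^*=\Delta U$ and $U\ge2\pi\omega_0>\Delta U$. Thus $U-\gamma^*\ge c(1+|y|)$ for $y<-\phi_s$, and this region contributes $o(m)$.

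*The negative part.* Given $\varepsilon>0$, take $K$ large. For $\phi_s+K\sqrt D\le y\le\phi_u-K\sqrt D$, Laplace's method gives

$$G(\phi_s,y)\ge\frac{1-\varepsilon}D\sqrt{\frac{2\pi D}\kappa}\,e^{[\Delta U-U(y)]/D},$$

$$m-m_1(y)\ge(1-\varepsilon)\sqrt{\frac{2\pi D}\kappa}\,\frac{e^{U(y)/D}}{U'(y)} .$$

The product is at least $(1-3\varepsilon)m/U'(y)$. The integral of $1/U'$ over this range is $L+O(1)$. Therefore

$$m_2(\phi_s)\le2m^2-(2-o(1))\,mL .$$

*The initial descent.* By the strong Markov property,

$$m_2(0)=m_2(\phi_s)+2m\,[m_1(0)-m]+m_2^-,$$

where $m_2^-$ is the second moment of the passage time from $0$ to $\phi_s$. The Green function for that passage is at most $CD^{-1}e^{[U(\max(0,y))-U(y)]/D}$.

By Eq. (17), the exponential order of $m_2^-$ is at most $\max\{0,\Delta U+U(0)-2\pi\omega_0\}$, which is less than $\Delta U$. So $m_2^-=o(m)$. With (i), we get $m_2(0)\le2m^2-(1-o(1))mL$, which proves (iii). ∎

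## Appendix C: Proofs of Lemmas 4 and 5

**Proof of Lemma 4.** Put $\xi=\min\{w(1-e^{-T/\tau}),\,2\pi/\tau\}$, so that $w'\le w+J-\xi$.

As $w\to\infty$, $wT\to2\pi$ in probability, uniformly in $D\le1$. Since $a<1$, it follows that $E_w\xi\ge J+c$ for large $w$.

As $D\to0$, $w'\to\Phi(w)$ in probability, uniformly on compact sets, and $\Phi$ is continuous. Both facts hold because the noise-free phase crosses $2\pi$ with positive speed. Under (X), the bound $E_w\xi\ge J+c$ therefore extends to all $w\ge J+\varepsilon$ when $D$ is small.

Since $\xi$ is bounded, a small $\beta>0$ satisfies

$$E_we^{\beta w'}\le(1-c)\,e^{\beta w}$$

in each of these ranges. The chain is Feller and obeys $w'\le w+J$. The first range thus gives the existence of a stationary law and the bound $\langle e^{\beta w}\rangle\le C$, by the standard drift criteria [16].

The second range shows that $[J,J+\varepsilon]$ is reached almost surely, and in bounded mean time from $w\le2J+\varepsilon$. Leaving this interval in one step requires $T\le t_\varepsilon$, and the chain then lands below $2J+\varepsilon$. The probability of such a step is at most $P_{J+\varepsilon}(T\le t_\varepsilon)$. Decomposing $\nu$ into excursions from the interval proves the claim. ∎

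**Proof of Lemma 5.** *Lower bound.* Take a path to $2\pi$ with action below $S(w)+\varepsilon$. It passes $\phi_u$ at a finite time, when the feedback is still positive. Trajectories in a thin tube around it spend a fixed time in the region where $g\ge e^{(\Delta U-\varepsilon)/D}$. Equation (14) and the large-deviation lower bound give the claim.

*Upper bound at bounded times.* Suppose a path reaches $x$, before any event, with action $I$. Then

$$\gamma(x)-I\le\Delta U-S(w). \tag{18}$$

For $x\ge\phi_s$ this was shown in Section V A. On $[0,\phi_s]$ we have $\gamma=0$. For $x<0$ the feedback opposes the motion, so $I\ge\max_{[x,0]}U-U(0)$. This is at least $\gamma(x)$, because $U(0)<2\pi\omega_0$.

By Eq. (18) and the large-deviation upper bound, for each fixed $t_1$,

$$\sup_{t\le t_1}E_w[g(\phi_t);t<T]\le e^{(\Delta U-S(w)+o(1))/D}. \tag{19}$$

*Upper bound at later times.* Fix $0<p<1$, and write $w_t=we^{-t/\tau}$. Differentiating $Dg'+fg=1$ gives $Dg''+fg'=-f'g$. Using this and Young's inequality,

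$$\big(D\partial_x^2+(f+w_t)\partial_x\big)g^p\le p\,g^p\Big[-f'-\frac{(1-p)(f-1/g)^2}{2D}\Big]+\frac{w_t^2}{2(1-p)D}\,g^p .$$

Where $g\le e^{\varepsilon/D}$, the first term on the right is at most $e^{\varepsilon/D}$. Elsewhere $\gamma\ge\varepsilon/2$, so either $f'\ge0$ or $|f|\ge c$. There the bracket is nonpositive for small $D$.

Gronwall's inequality gives, for $t\ge t_1$,

$$E_w[g^p(\phi_t);t<T]\le\exp\Big(\frac{\tau w_{t_1}^2}{4(1-p)D}\Big)\Big(E_w[g^p(\phi_{t_1});t_1<T]+te^{\varepsilon/D}\Big).$$

Now use $g^p\le1+g$ and $g\le g^p(\max g)^{1-p}$, together with Eq. (19), and integrate as in Eq. (14). This yields

$$\limsup_{D\to0}D\ln\Gamma(w)\le\Delta U-S(w)+\varepsilon+(1-p)\Delta U+\frac{\tau w_{t_1}^2}{4(1-p)} .$$

Let $t_1\to\infty$, and then $p\to1$ and $\varepsilon\to0$. ∎
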